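# Sampling Rate and Grid Resolution in Space-Time Causal Discovery: Aliasing Rigidity and Sharp Rates for Steady Advection-Diffusion

Claude

*Autonomous unpublished manuscript*

**Key Points:**

- On a compact domain, smooth steady advection-diffusion is determined by one time step of any length, apart from a stroboscopic rigid motion.
- For an equilibrium tracer on a torus, we find the minimax rate of wind recovery jointly in the number of frames, the grid spacing, and the (bounded) time step.
- In that model, consistency requires no Courant condition, and a fixed data budget is best spent with the time step proportional to the squared grid spacing.

## Abstract

Stencil methods infer transport from the dependence of each frame of a gridded field on the previous frame. How the time step $\tau$ should relate to the grid spacing $h$ has been an open question. We study it for steady linear advection-diffusion.

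We first solve the aliasing problem for smooth elliptic coefficients on a compact connected domain, with no flux through any boundary. For every $\tau>0$, the transport operator over one step determines the diffusion tensor. It also determines the wind unless the system has a continuous symmetry, and we classify the exceptions. Reversibility is not assumed.

We then consider an equilibrium Gaussian tracer on the $d$-dimensional torus, $d\ge2$, with known unit diffusivity. The wind is incompressible, has mean zero, and lies in a Sobolev ball of order $\beta\ge2$, $\beta>d/2$. From $n+1$ frames, spectrally truncated at resolution $h$, the minimax $L^2$ error has order
$$\min\Big\{1,\ h^\beta+\nu^{-\frac{\beta}{2\beta+d}}+(\nu/\tau^2)^{-\frac{\beta}{2\beta+d+4}}\Big\},\qquad \nu=\frac{n\tau}{\max(h,\sqrt\tau)^d},$$
uniformly over bounded $\tau$. Recovery therefore remains possible when the tracer crosses arbitrarily many cells per step. For a fixed number of stored values, the optimal rate requires $\tau\asymp h^2$.

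## Plain Language Summary

A wheel filmed too slowly can appear to stand still or turn backward. One might fear that infrequent images of an aerosol cloud could misrepresent the wind in many more complicated ways. For steady winds with diffusion in a closed region, we prove that the wheel illusion is the only exact ambiguity. In an idealized statistical model, we also calculate how accurately the wind can be recovered, and how to divide a limited amount of data between sharper images and more images.

## 1 Introduction

Nichol et al. (2025) introduced CaStLe, which learns a local causal stencil from gridded data, and used it to recover stratospheric transport from simulated volcanic aerosol. The method assumes that influence travels at most one cell per time step. This ties the sampling rate to the grid, much as the Courant-Friedrichs-Lewy (CFL) condition does for a numerical solver. The first theoretical question those authors leave open is which relationship between the two is best.

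Part of this question concerns identification. During a long step, air can circle an eddy many times, so different winds might move the tracer in exactly the same way. No amount of data would then separate them. The other part concerns accuracy. Short steps show little motion, long steps let diffusion erase detail, and fine grids cost data.

Section 2 gives background and Section 3 the observation model. Section 4 presents an estimator and the two main theorems. Sections 5 and 6 derive consequences for sampling design and check them against examples and known rates. Section 7 discusses what remains open. The theorems are proved in the appendices.

### Contributions

Theorem 1 characterizes all pairs of smooth steady advection-diffusion systems on a compact domain that agree over one time step. Theorem 2 gives matching upper and lower bounds for wind recovery in the model of Section 3. Its long-step case rests on the argument for Theorem 1.

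The central idea is short. Two systems that agree over one step have the same spaces of slowly decaying modes. These spaces nearly minimize both diffusive energies, and hence their average. Weyl's law and strict convexity show that this is possible only when the diffusion tensors coincide.

## 2 Background: Sampling and Formal Mathematical Scope

### 2.1 Related Work

#### 2.1.1 Causal Discovery in Earth Science

Ebert-Uphoff and Deng (2017) used simulated advection-diffusion to examine what causal graphs reveal about velocity. Recent extensions of CaStLe treat several variables (Nichol et al., 2026) and trace extreme events backward (Pérez-Carrasquilla et al., 2026), retaining local one-step stencils. For finite-dimensional linear systems, Gong et al. (2015) showed that non-Gaussian noise can undo subsampling.

#### 2.1.2 Parallel Problems in Econometrics and Statistics

Different continuous-time models can produce the same sampled process. This is the aliasing problem of Phillips (1973) and Hansen and Sargent (1983). Hansen and Scheinkman (1995) ruled it out among reversible processes, whose generators are self-adjoint.

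Gobet et al. (2004) obtained minimax rates at a fixed step for scalar reflected diffusions, and Nickl (2024) treated a reversible class in higher dimensions. Both recover coefficients from eigenfunctions of the transition operator, an idea related to our Appendix B.2. A nonzero incompressible wind destroys reversibility. We know of no earlier classification of aliasing for irreversible diffusions on compact domains.

For stochastic partial differential equations (PDEs), Strauch and Tiepner (2024) found optimal nonparametric rates for a velocity field from local measurements made continuously in time. Hildebrandt and Trabs (2021) studied discrete sampling with constant coefficients in one spatial dimension, where the balance $\tau\asymp h^2$ already appears. Theorem 2 treats an unknown vector field across both short and long steps.

### 2.2 Advection-Diffusion Systems

Let $\mathcal D$ be a compact connected smooth manifold of dimension $d$, possibly with smooth boundary, carrying a smooth positive probability measure. A tracer with diffusion tensor $a$ and wind $b$ obeys
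$$\partial_t\theta=\operatorname{div}(a\nabla\theta-b\theta),$$
with no boundary flux. We work with the adjoint operator $L=\operatorname{div}(a\nabla)+b\cdot\nabla$, defined by
$$\langle g,-Lf\rangle=\int \nabla\bar g\cdot a\nabla f-\bar g\,b\cdot\nabla f,\qquad g\in H^1. \tag{1}$$
We call $L$ a *generator* if $a$ is continuous, real symmetric and positive definite, and $b$ is real and bounded. It is *smooth* if $a$ and $b$ are smooth.

We use standard facts about such operators (Ouhabaz, 2005). The domain of $L$ depends only on $a$ and is dense in $H^1$. The semigroup $P_t=e^{tL}$ is analytic on $L^2$. For $t>0$, $P_t$ is injective, compact, and bounded from $L^2$ to $H^1$.

Under centered forcing independent of the past, the conditional mean of the next frame is $P_\tau^*\theta$. Thus $P_\tau$ is the continuum counterpart of a weighted stencil.

We identify vector fields with first-order operators. A *symmetry field* of a smooth generator is a smooth vector field, tangent to the boundary, whose flow preserves that generator. Such a flow is a rigid motion of the metric $a^{-1}$.

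## 3 Data: A Gridded Equilibrium Tracer

For the statistical results, $\mathcal D=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$. Fix $R>0$, $\tau_1>0$, and $\beta\ge2$ with $\beta>d/2$. Write $e_k(x)=e^{ik\cdot x}$ for $k\in\mathbb Z^d$.

**W) Wind.** The generator is $L_u=\Delta+u\cdot\nabla$, with semigroup $P^u_t$, where
$$u\in\mathcal U=\Big\{u:\ \operatorname{div}u=0,\ \textstyle\int u=0,\ \|u\|_{H^\beta}\le R\Big\}.$$

**E) Equilibrium.** The tracer is the centered real Gaussian field with $\theta_t(1)=0$ and, for mean-zero test functions,
$$\mathbb E\big[\overline{\theta_s(f)}\,\theta_{s+t}(g)\big]=\langle f,P^u_tg\rangle,\qquad t\ge0.$$
This is the stationary solution of $d\theta=(\Delta\theta-u\cdot\nabla\theta)\,dt+\sqrt2\operatorname{div}dW$, with $dW$ vector white noise. It describes the density fluctuations of many independent particles.

**G) Grid.** We observe $\theta_{j\tau}(e_k)$ for $0\le j\le n$ and $|k|\le1/h$, where $n\ge1$, $0<\tau\le\tau_1$ and $0<h\le1$. Equivalently, each frame is ideally low-pass filtered and stored on a grid with spacing of order $h$.

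## 4 Methodology: Recovering Transport at Any Time Step

### 4.1 Notation

Unmarked norms are $L^2$ or operator norms, and $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm. In the statistical results, constants in $\lesssim$ and $\asymp$ depend only on $d,\beta,R,\tau_1$. Put
$$Q_t=e^{t\Delta},\qquad D^u=P^u_\tau-Q_\tau,\qquad D(l,k)=\langle e_l,De_k\rangle,$$
$$h_\tau=\max(h,\sqrt\tau),\qquad \nu=n\tau h_\tau^{-d},$$
$$M_1=\min\big\{\nu^{1/(2\beta+d)},(\nu/\tau^2)^{1/(2\beta+d+4)}\big\},\qquad M_*=\min(M_1,1/h).$$
The minimax error is
$$\mathcal R(n,\tau,h)=\inf_{\tilde u}\sup_{u\in\mathcal U}\big(\mathbb E_u\|\tilde u-u\|^2\big)^{1/2},$$
where $\tilde u$ ranges over all estimators.

### 4.2 The Estimator

The constants $\tau_0\le1/4$ and $K_0\ge2$ come from Lemmas 3 and 5.

**Algorithm 1.** If $M_*<2$ or $h>1/K_0$, return zero. Otherwise set $M=M_*/2$.

*Step A: Estimate the stencil.* For observed frequencies $l,k$, compute
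$$\widehat D(l,k)=\frac1n\sum_{j=0}^{n-1}\overline{\theta_{j\tau}(e_l)}\,\big[\theta_{(j+1)\tau}(e_k)-e^{-\tau|k|^2}\theta_{j\tau}(e_k)\big].$$

*Step B: Form a linear summary $\mathcal S$.* If $\tau\le\tau_0$, let $K=1/(2h_\tau)$ and define
$$\omega(k,l)=\int_0^\tau e^{-s|k|^2-(\tau-s)|l|^2}ds,\qquad \sigma=\sum_{0<|k|\le K}k_1^2,$$
$$F_m(D)=-\frac i\sigma\sum_{0<|k|\le K}k\,\frac{D(k+m,k)}{\omega(k,k+m)},\qquad \mathcal S(D)=(F_m(D))_{|m|\le M}.$$
If $\tau>\tau_0$, let $\mathcal S(D)=\big((1+|l|^2)D(l,k)\big)_{|l|\le M,\,|k|\le K_0}$. Both summaries use only observed frequencies.

*Step C: Fit the wind.* Return a measurable minimizer $\tilde u$ of the Euclidean distance $|\mathcal S(\widehat D)-\mathcal S(D^v)|$ over $v\in\mathcal U$. One exists because $\mathcal U$ is compact in the uniform norm.

### 4.3 Theoretical Properties

**Theorem 1 (aliasing rigidity).** *Let $L_1,L_2$ be smooth generators on a domain $\mathcal D$ as in Section 2.2, and let $\tau>0$. Then $e^{\tau L_1}=e^{\tau L_2}$ if and only if*
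$$L_1=L_0+X_1,\qquad L_2=L_0+X_2,$$
*where $L_0$ is a smooth generator and $X_1,X_2$ are symmetry fields of $L_0$ whose flows coincide at time $\tau$.*

*In particular, $e^{\tau L_1}$ always determines the diffusion tensor. If $L_1$ has no nonzero symmetry field, $e^{\tau L_1}$ determines $L_1$.*

**Theorem 2 (sharp rate).** *Under W, E and G, uniformly in $n$, $\tau\le\tau_1$ and $h$,*
$$\mathcal R(n,\tau,h)\asymp\min\Big\{1,\ h^\beta+\nu^{-\frac{\beta}{2\beta+d}}+(\nu/\tau^2)^{-\frac{\beta}{2\beta+d+4}}\Big\}. \tag{2}$$
*Algorithm 1 attains this rate.*

The first term in the sum is the cost of unresolved eddies. The second is the usual nonparametric rate at effective sample size $\nu$. The third is the cost of recovering features smaller than the diffusion length $\sqrt\tau$.

### 4.4 Methodological Limitations

Both theorems require steady linear transport with nondegenerate diffusion. Theorem 2 also uses known diffusivity, equilibrium forcing, ideal filtering, and no measurement error.

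Its constants depend on the wind bound $R$, so it does not describe the limit of infinite Péclet number. For long steps, the constants and $K_0$ come from a compactness argument and are not explicit. We do not analyze the computational cost of Step C.

## 5 Results: Choosing the Time Step and the Grid

**Corollary.** *Assume W, E and G.*

1. *Along a sequence of designs, $\mathcal R\to0$ if and only if $h\to0$ and $\nu\to\infty$. This includes any fixed $\tau$ with $h\to0$ and $n\to\infty$.*
2. *Under a storage budget $nh^{-d}\le N$, with $N\to\infty$, the smallest error has order $N^{-\beta/(2\beta+d+2)}$. Every design attaining this order has*
$$h\asymp N^{-1/(2\beta+d+2)},\qquad \tau\asymp h^2.$$

*Proof.* The first claim follows from (2), since $\nu/\tau^2\ge\nu/\tau_1^2$.

For the second, put $r=N^{-1/(2\beta+d+2)}$. Because $d\ge2$,
$$\nu\le N\tau(h/h_\tau)^d\le N\min(\tau,h^2).$$
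If $h\ge r$, the first term in (2) is at least $r^\beta$. If $h<r$, the second is. An error $\lesssim r^\beta$ requires $h\lesssim r$, $\nu\gtrsim Nr^2$ and $\nu/\tau^2\gtrsim Nr^{-2}$. With the displayed bound, these force $h\asymp r$ and $\tau\asymp r^2$. The design $h=r$, $\tau=r^2$, $n=\lfloor Nr^d\rfloor$ attains the rate. ∎

In two dimensions, $\nu=n$ whenever $\tau\ge h^2$. Substituting $n\asymp Nh^2$ into (2) and optimizing $h$ gives Table 1.

**Table 1.** Best error from $N$ stored values when $d=2$.

| Sampling rule | An optimal $h$ | Error |
|---|---|---|
| Diffusive, $\tau\asymp h^2$ | $N^{-1/(2\beta+4)}$ | $N^{-\beta/(2\beta+4)}$ |
| CFL, $\tau\asymp h$ | $N^{-1/(2\beta+6)}$ | $N^{-\beta/(2\beta+6)}$ |
| Fixed $\tau$ | $N^{-1/(2\beta+8)}$ | $N^{-\beta/(2\beta+8)}$ |

The model also shows when resolution can replace record length. For $d=2$ we have $\nu\le n$, so a bounded number of frames never gives consistency on this fixed domain. For $d=3$, two frames suffice as $\tau=h^2\to0$.

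## 6 Validation: Examples and Known Rates

*The exceptions occur.* On a sphere with constant isotropic diffusivity and a zonal wind, adding a solid rotation of period $\tau$ about the polar axis leaves $P_\tau$ unchanged. On the torus, the winds $0$ and $(2\pi/\tau,0,\dots,0)$ are aliases. This is why W fixes the mean.

*Compactness matters.* On $\mathbb R^2$, choose a real matrix $H$ with $H^2=-I$ and $H+H^\top\ne0$. Take drifts $A_ix$, where $A_1=-cI$ and $A_2=-cI+2\pi H/\tau$, and tensors $a_i=-(A_i+A_i^\top)/2$. These tensors differ, and both are positive definite for large $c$. The two Ornstein-Uhlenbeck processes have stationary covariance $I$ and satisfy $e^{\tau A_1}=e^{\tau A_2}$. Their sampled laws therefore agree. This is the linear aliasing studied by Hansen and Sargent (1983).

*Known exponents reappear.* For $n\tau=1$ and $\tau\le h^2$, (2) gives the regression rate for $h^{-d}$ locations, as in Strauch and Tiepner (2024). For fixed $\tau$, the statistical term is $n^{-\beta/(2\beta+d+4)}$. Formally setting $d=1$ gives the drift exponent of Gobet et al. (2004). Both papers use observation models different from ours.

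## 7 Discussion

The CFL condition describes when a small stencil can contain the causes of a cell. For the systems studied here, violating it does not destroy the information needed to recover the wind. Exact ambiguity requires symmetry, and in the model of Section 3 slow sampling costs a power of the sample size.

The main remaining questions concern time-dependent winds, other forcing spectra, and bounds that are uniform in the Péclet number. The last would show how the optimal design changes on grids where advection dominates diffusion.

## Appendix A Aliasing Rigidity

We use three classical results. Let $A_a=-\operatorname{div}(a\nabla)$ be defined by (1). Let $V(a)=\int(\det a)^{-1/2}dx$, computed in local coordinates, be the volume of the metric $a^{-1}$.

- **Weyl's law.** The number of eigenvalues of $A_a$ below $r$ is asymptotic to $c_dV(a)r^{d/2}$. The case of continuous $a$ follows from the smooth case by uniform approximation and the min-max principle.
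- **Keldysh's theorem** (Gohberg & Krein, 1969, Ch. V, §§10–11). Let $A\ge0$ be self-adjoint with compact resolvent and counting function asymptotic to $cr^\gamma$, where $c,\gamma>0$. If $T(A+1)^{-1}$ is compact, the eigenvalues of $A+T$, counted by modulus with algebraic multiplicity, have the same asymptotics.
- **Fan's inequality** (Fan, 1949). For orthonormal $f_1,\dots,f_q\in H^1$, the sum $\sum_j\int\nabla\bar f_j\cdot a\nabla f_j$ is at least the sum of the $q$ lowest eigenvalues of $A_a$.

**Lemma 1.** *If two generators, not necessarily smooth, satisfy $e^{\tau L_1}=e^{\tau L_2}=P$, then $a_1=a_2$.*

*Proof.* We find common invariant subspaces, compute their energies, and then average the tensors.

**Part I.** Let $E_r$ be the spectral subspace of $P$ for eigenvalues of modulus at least $e^{-\tau r}$, and let $q_r=\dim E_r<\infty$. Apply the spectral mapping theorem for analytic semigroups. For each $i$, it shows that $E_r$ is the sum of the generalized eigenspaces of $-L_i$ with $\operatorname{Re}\lambda\le r$.

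By (1), these eigenvalues have real parts bounded below and satisfy $|\operatorname{Im}\lambda|\le C(1+|\operatorname{Re}\lambda|)^{1/2}$. Also, $b_i\cdot\nabla(A_{a_i}+1)^{-1}$ is compact. The theorems of Weyl and Keldysh therefore give
$$q_r\sim c_dV(a_i)r^{d/2},\qquad i=1,2.$$
Hence $V(a_1)=V(a_2)=:V$. Summing real parts gives
$$\operatorname{Re}\operatorname{tr}(-L_i|_{E_r})\sim\tfrac d{d+2}\,rq_r.$$

**Part II.** Choose an orthonormal basis $(f_j)$ of $E_r$, and put $\mathcal E_i=\sum_j\int\nabla\bar f_j\cdot a_i\nabla f_j$. By (1) and Cauchy-Schwarz,
$$\big|\mathcal E_i-\operatorname{Re}\operatorname{tr}(-L_i|_{E_r})\big|\le C\sqrt{q_r\mathcal E_i}.$$
It follows that $\mathcal E_i\sim\frac d{d+2}rq_r$ for both $i$.

**Part III.** Let $\bar a=(a_1+a_2)/2$. Fan's inequality and Weyl's law for $\bar a$ give
$$\frac{\mathcal E_1+\mathcal E_2}2\ge(1+o(1))\frac d{d+2}\,q_r\Big(\frac{q_r}{c_dV(\bar a)}\Big)^{2/d}\sim\frac d{d+2}\,rq_r\Big(\frac V{V(\bar a)}\Big)^{2/d}.$$
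Thus $V(\bar a)\ge V$. But $(\det a)^{-1/2}=\exp(-\frac12\log\det a)$ is strictly convex on positive definite matrices. If the continuous tensors differed anywhere, we would have $V(\bar a)<V$. ∎

For a diffeomorphism $\Phi$, write $U_\Phi f=f\circ\Phi$.

**Lemma 2.** *Let $P=e^{\tau L}$ for a generator $L$. If a $C^1$ vector field $X$ is tangent to the boundary and $XP=PX$ on $H^1$, then its flow $\Phi_s$ satisfies $U_{\Phi_s}P=PU_{\Phi_s}$.*

*Proof.* Let $f\in H^1$. Since $P:L^2\to H^1$ is bounded, $s\mapsto U_{\Phi_{-s}}PU_{\Phi_s}f$ is differentiable in $L^2$. Its derivative is $U_{\Phi_{-s}}(PX-XP)U_{\Phi_s}f=0$. ∎

*Proof of Theorem 1.* If $X$ is a symmetry field of $L_0$ with flow $\Phi_t$, then
$$e^{t(L_0+X)}=e^{tL_0}U_{\Phi_t}. \tag{3}$$
Indeed, the right side is a semigroup whose generator extends, and hence equals, the generator $L_0+X$. This proves sufficiency. For necessity, let $P=e^{\tau L_1}=e^{\tau L_2}$.

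**Part I.** Let $\mathfrak g$ be the linear space of smooth vector fields that are tangent to the boundary and commute with $P$ on $H^1$. We claim that $L'-L_1\in\mathfrak g$ for every smooth generator $L'$ with $e^{\tau L'}=P$.

By Lemma 1, $L'$ and $L_1$ have the same tensor $a$ and the same domain. So $X=L'-L_1$ is a vector field commuting with $P$ on that domain, and by density on $H^1$.

Each of the two generators has a smooth, strictly positive stationary density. Since $P$ has a positive kernel, $P^*$ fixes only one probability density, so they share one density $\rho$. Then $\int\rho\,Xf=0$ for all $f\in H^1$. Interior test functions give $\operatorname{div}(\rho X)=0$, and the divergence theorem then shows that $X$ is tangent to the boundary.

**Part II.** Let $G$ be the group of smooth diffeomorphisms with $U_\Phi P=PU_\Phi$. For $\Phi\in G$, the operator $L_\Phi=U_\Phi L_1U_\Phi^{-1}$ is a smooth generator with $e^{\tau L_\Phi}=P$. By Lemma 1, $\Phi$ preserves $a$.

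Thus $G$ is a closed subgroup of the isometry group of $(\mathcal D,a^{-1})$, which is a compact Lie group. By Lemma 2, fields in $\mathfrak g$ have flows in $G$. In particular, $\mathfrak g$ is finite-dimensional.

**Part III.** Define $L_0=\int_GL_\Phi\,d\Phi$, using normalized Haar measure. Part I gives $X_1:=L_1-L_0\in\mathfrak g$, and then $X_2:=L_2-L_0\in\mathfrak g$. The smooth generator $L_0$ is $G$-invariant, so $X_1,X_2$ are symmetry fields of $L_0$. By (3) and the injectivity of $e^{\tau L_0}$, their flows coincide at time $\tau$.

Finally, $X_1$ is a symmetry field of $L_1=L_0+X_1$. If $L_1$ has no nonzero symmetry field, then $X_1=0$. Hence $L_0=L_1$, and $X_2=0$ as well. ∎

## Appendix B Stability

From now on we assume W. The adjoint of $P^u_t$ is $P^{-u}_t$. By the energy identity, $P^u_t$ is a contraction, with norm at most $e^{-t}$ on mean-zero functions. Sobolev embedding gives $\|u\|_\infty\lesssim1$.

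### B.1 Short Steps

Let $F(D)=\sum_mF_m(D)e_m$.

**Lemma 3.** *There is $\tau_0\in(0,1/4]$ such that, for $\tau\le\tau_0$ and $u,v\in\mathcal U$:*

*(a) $\|\nabla D^ue_k\|_\infty\lesssim\sqrt\tau\,|k|$ for all $k$;*

*(b) if $1\le K\le\tau^{-1/2}$, then $\|F(D^u-D^v)-(u-v)\|\le\frac12\|u-v\|$.*

*Proof.* For $g:[0,\tau]\to L^p$ with $p\in\{2,\infty\}$, define
$$[g]_p=\sup_s\|g(s)\|_p+\sup_{s\ne s'}\Big(\frac\tau{|s-s'|}\Big)^{1/2}\|g(s)-g(s')\|_p,$$
and let $\mathcal Tg(s)=\int_0^s\nabla Q_{s-r}g(r)\,dr$. On $L^p$, the operators $\nabla Q_t$ and $\partial_t\nabla Q_t$ have norms $\lesssim t^{-1/2}$ and $\lesssim t^{-3/2}$. Integrating these bounds gives
$$[\mathcal Tg]_p\lesssim\sqrt\tau\,\sup_s\|g(s)\|_p.$$

By Duhamel's formula, $G^u(s)=\nabla P^u_se_k$ solves $G^u=G^0+\mathcal T(u\cdot G^u)$. For small $\tau_0$ this equation is a contraction for both values of $p$, and $\sup_s\|G^u(s)\|_\infty\le2|k|$. Also,
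$$G^u-G^v=\mathcal T\big((u-v)\cdot G^u+v\cdot(G^u-G^v)\big).$$
Therefore
$$[G^u-G^0]_\infty\lesssim\sqrt\tau|k|,\qquad [G^u-G^v]_2\lesssim\sqrt\tau|k|\,\|u-v\|. \tag{4}$$
The first bound proves (a).

Let $W_k$ be the Fourier multiplier with symbol $\omega(k,\cdot)$. Duhamel's formula also gives
$$(D^u-D^v)e_k=W_k\big(ik\cdot(u-v)e_k\big)+\int_0^\tau Q_{\tau-s}g(s)\,ds,$$
where $g=(u-v)\cdot(G^u-G^0)+v\cdot(G^u-G^v)$. By (4), $[g]_2\lesssim\sqrt\tau|k|\|u-v\|$.

Write $g(s)=g(\tau)+(g(s)-g(\tau))$. Using $-\Delta\int_0^\tau Q_s\,ds=I-Q_\tau$ and $\|\Delta Q_t\|\le1/t$, we obtain
$$\Big\|(\tau^{-1}-\Delta)\int_0^\tau Q_{\tau-s}g(s)\,ds\Big\|\lesssim[g]_2.$$
For $\tau|k|^2\le1$ we have
$$\omega(k,l)\ge e^{-1}(\tau^{-1}+|l|^2)^{-1}. \tag{5}$$
Hence
$$\big\|e_{-k}W_k^{-1}(D^u-D^v)e_k-ik\cdot(u-v)\big\|\lesssim\sqrt\tau|k|\|u-v\|.$$
Multiply the expression inside the norm by $-ik/\sigma$ and sum over $0<|k|\le K$. Since $\sum kk^\top=\sigma I$, the left side of (b) is $\lesssim\sqrt\tau\|u-v\|$. Decreasing $\tau_0$ completes the proof. ∎

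### B.2 Long Steps

Suppose $\tau_0<\tau_1$. We begin with three facts.

*Smoothing.* Uniformly for $u\in\mathcal U$ and $t\in[\tau_0/2,\tau_1]$,
$$\|P^u_tf\|_{C^2}\lesssim\|P^u_tf\|_{H^{\beta+2}}\lesssim\|f\|. \tag{6}$$
The forms (1) are uniformly sectorial, so each $g_j=L_u^jP^u_tf$ is bounded in $H^1$ by a constant times $\|f\|$. Multiplication by $u$ is bounded on $H^s$ for $0\le s\le\beta$. The identities $\Delta g_j=g_{j+1}-u\cdot\nabla g_j$ therefore raise the regularity of all $g_j$ from $H^{s+1}$ to $H^{s+2}$ for such $s$. Iteration gives (6).

*Continuity.* For $t\in[\tau_0,\tau_1]$,
$$\|P^u_t-P^v_t\|\lesssim\|u-v\|. \tag{7}$$
The difference equals $\int_0^tP^u_{t-s}\,(u-v)\cdot\nabla P^v_s\,ds$. For $s\ge t/2$, apply (6) to $P^v_s$. For $s\le t/2$, take adjoints and apply it to $P^{-u}_{t-s}$.

*Spanning.* For $t\in[\tau_0,\tau_1]$ and every $x$, the vectors $\nabla P^u_te_k(x)$, $k\in\mathbb Z^d$, span $\mathbb C^d$. Otherwise, by (6), some $\xi\ne0$ satisfies $\xi\cdot\nabla P^u_tf(x)=0$ for all $f\in L^2$. Then $\xi\cdot\nabla P^u_se_k(x)=0$ for all $s\ge t$. This function is analytic in $s>0$, because smoothing holds at every positive time. So it vanishes identically. Letting $s\to0$ and using Lemma 3(a) gives $\xi\cdot k=0$ for all $k$, a contradiction.

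**Lemma 4.** *Let $P=P^u_t$ with $u\in\mathcal U$ and $t\in[\tau_0,\tau_1]$. Let $w\in L^2$ be a real, divergence-free, mean-zero vector field. If*
$$w\cdot\nabla Pe_k=P(w\cdot\nabla e_k)\quad\text{for all }k, \tag{8}$$
*then $w=0$.*

*Proof.* Near any point, spanning provides $d$ equations in (8) that form an invertible linear system for $w$. By (6), its coefficients and right sides are $C^1$. So $w$ is $C^1$, and (8) extends from the $e_k$ to all of $H^1$.

By Lemma 2, the volume-preserving flow $\Phi_s$ of $w$ commutes with $P$. Changing variables in (1) shows that $U_{\Phi_s}^{-1}L_uU_{\Phi_s}$ is a generator with continuous tensor $(D\Phi_sD\Phi_s^\top)\circ\Phi_s^{-1}$. By Lemma 1, this tensor is $I$.

Differentiating at $s=0$ gives $Dw+Dw^\top=0$. In Fourier coordinates this reads $\hat w(m)m^\top+m\hat w(m)^\top=0$, so $\hat w(m)=0$ for $m\ne0$. The mean is zero by assumption. ∎

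**Lemma 5.** *There is $K_0\ge2$ such that, for all $u,v\in\mathcal U$ and $t\in[\tau_0,\tau_1]$,*
$$\|u-v\|\lesssim\sum_{|k|\le K_0}\|(P^u_t-P^v_t)e_k\|_{H^2}.$$

*Proof.* Suppose not. Then there are $u_j\ne v_j$ and $t_j$ for which
$$T_j=\frac{P^{u_j}_{t_j}-P^{v_j}_{t_j}}{\|u_j-v_j\|}$$
satisfies $\|T_je_k\|_{H^2}\to0$ for every $k$. By (7), the $T_j$ are uniformly bounded, so $T_j\to0$ strongly on $L^2$.

Pass to a subsequence with $u_j\to u$ and $v_j\to v$ uniformly, $t_j\to t$, and $w_j=(u_j-v_j)/\|u_j-v_j\|\rightharpoonup w$ weakly in $L^2$. Then $P^u_t=P^v_t=:P$. Both $L_u$ and $L_v$ commute with $P$, so $u-v$ satisfies (8). Lemma 4 gives $u=v$.

Each generator commutes with its own semigroup, which yields the identity
$$w_j\cdot\nabla P^{v_j}_{t_j}e_k=P^{u_j}_{t_j}(w_j\cdot\nabla e_k)-L_{u_j}T_je_k+T_jL_{v_j}e_k.$$
The second term on the right tends to zero in $L^2$ by the $H^2$ hypothesis. The third does so because $L_{v_j}e_k$ converges in $L^2$. The first converges strongly to $P(w\cdot\nabla e_k)$, because $P^{u_j}_{t_j}\to P$ in norm and $P$ is compact.

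By (6), (7) and interpolation, $\nabla P^{v_j}_{t_j}e_k\to\nabla Pe_k$ uniformly. Thus $w_j\cdot\nabla Pe_k$ converges strongly for every $k$. Spanning and a finite cover of the torus imply that $w_j\to w$ strongly. Hence $\|w\|=1$ and $w$ satisfies (8), contradicting Lemma 4. ∎

## Appendix C Upper Bound in Theorem 2

Write $P=P^u_\tau$ and $\theta_j=\theta_{j\tau}$. By E, the innovation $\xi_{j+1}(g)=\theta_{j+1}(g)-\theta_j(Pg)$ is uncorrelated with $\theta_0,\dots,\theta_j$, and hence independent of them. Its covariance is $I-P^*P$.

**Lemma 6.** *For finitely many pairs $(l_k,k)$ of observed frequencies, with distinct $l_k$, and any scalars $c_k$,*
$$\mathbb E\Big|\sum_kc_k(\widehat D-D^u)(l_k,k)\Big|^2\lesssim\frac\tau n\sum_k|c_k|^2|k|^2.$$

*Proof.* Entries with a zero frequency vanish, and $\widehat D$ is unbiased. The bracket in Step A equals $\xi_{j+1}(e_k)+\theta_j(D^ue_k)$.

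The innovation terms are martingale differences in $j$. Because the $e_{l_k}$ are orthonormal, their average has variance $n^{-1}\sum_k|c_k|^2(1-\|Pe_k\|^2)$. Here
$$1-\|Pe_k\|^2\le2\|Pe_k-e_k\|\le2\tau\|L_ue_k\|\lesssim\tau|k|^2.$$

The other terms are quadratic forms in $\theta_j$, with a common kernel $H=\sum_kc_k\,\bar e_{l_k}\otimes D^ue_k$. Duhamel's formula gives $\|D^ue_k\|\lesssim\tau|k|$, so $\|H\|^2\lesssim\tau^2\sum_k|c_k|^2|k|^2$. By Wick's formula, the covariance of two such forms $j$ steps apart has modulus at most $2e^{-2j\tau}\|H\|^2$. Their average therefore has variance $\lesssim\|H\|^2/(n\tau)$. ∎

The right side of (2) is comparable to $\min(1,M_*^{-\beta})$. In the cases where Algorithm 1 returns zero, this is bounded below by a constant, and the upper bound is immediate. In the other cases we prove
$$\|u-v\|\lesssim|\mathcal S(D^u-D^v)|+M^{-\beta}, \tag{9}$$
$$\mathbb E|\mathcal S(\widehat D-D^u)|^2\lesssim M^d(1+\tau M^2)^2/\nu. \tag{10}$$

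*Short steps.* The frequencies of $u-v$ above $M$ have norm at most $2RM^{-\beta}$, so Lemma 3(b) gives (9). By (5) and $\sigma\asymp K^{d+2}$, the coefficients in $F_m$ are $\lesssim K^{-d-1}\tau^{-1}(1+\tau M^2)$ for $|m|\le M$. Lemma 6 bounds the variance of each $F_m(\widehat D)$ by a constant times $(1+\tau M^2)^2/(n\tau K^d)$. Summing over $m$ gives (10).

*Long steps.* By (6), the frequencies of $(P^u_\tau-P^v_\tau)e_k$ above $M$ have $H^2$ norm $\lesssim M^{-\beta}$. So Lemma 5 gives (9). Applied entry by entry, Lemma 6 bounds the left side of (10) by a constant times $M^{d+4}/n$. This suffices, since $\tau\asymp1$ and $\nu\asymp n$.

Step C ensures $|\mathcal S(D^{\tilde u}-D^u)|\le2|\mathcal S(\widehat D-D^u)|$. Since $M\le M_1$, we conclude that
$$\mathbb E\|\tilde u-u\|^2\lesssim M^{-2\beta}+\frac{M^d}\nu+\frac{\tau^2M^{d+4}}\nu\lesssim M^{-2\beta}.\qquad∎$$

## Appendix D Lower Bound in Theorem 2

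We treat the grid term first. We then construct many small winds, bound their effect on the stencil, and bound the information in the data.

**Part I: Unresolved winds.** Let $q=\lfloor2/h\rfloor+1$ and $u=cq^{-\beta}(0,\cos qx_1,0,\dots,0)$, with $c$ small enough that $u\in\mathcal U$. By periodicity, $\langle e_l,P^u_te_k\rangle=0$ unless $l-k$ is a multiple of $(q,0,\dots,0)$. For observed frequencies, this forces $l=k$.

Diagonal entries are unchanged by translating $u$, and $-u$ is a translate of $u$. The data therefore have the same law under $u$ and $-u$. Hence $\mathcal R\gtrsim h^\beta$, and we may assume $M_1\le1/h$ from now on.

**Part II: Test winds.** Let $M=\max(3,\lceil M_1\rceil)$ and $\delta=\varepsilon M^{-\beta}$, for a small constant $\varepsilon$. Then
$$\nu\le M^{2\beta+d}(1+\tau M^2)^2. \tag{11}$$
Fix a nonzero smooth divergence-free field $\psi$ compactly supported in $(0,2\pi)^d$. For binary vectors $\alpha$ indexed by $z\in\{0,\dots,M-1\}^d$, set
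$$u_\alpha(x)=\delta\sum_z\alpha_z(\Delta\psi)(Mx-2\pi z).$$
The summands have disjoint supports. Thus $\|u_\alpha\|_\infty\lesssim\delta$ and $\|\Delta^{-1}u_\alpha\|\lesssim\delta M^{-2}$. Interpolation between integer orders gives $\|u_\alpha\|_{H^\beta}\lesssim\varepsilon$. For small $\varepsilon$ we therefore have $u_\alpha\in\mathcal U$, and
$$\sum_m\frac{|\hat u_\alpha(m)|^2}{(1+\tau|m|^2)^2}\lesssim\frac{\delta^2}{(1+\tau M^2)^2}. \tag{12}$$
The Varshamov-Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies the zero vector and at least $2^{M^d/8}$ others, with pairwise Hamming distances at least $M^d/8$. The corresponding winds are $\gtrsim\delta$ apart in $L^2$.

**Part III: The stencil perturbation.** Fix $u=u_\alpha$ and restrict all operators to mean-zero functions. Put $Q=Q_\tau$, $D=D^u$, $B=u\cdot\nabla$ and $J=(I-Q^2)^{-1/2}$. Two applications of Duhamel's formula give $D=D_1+D_2$, where
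$$D_1=\int_0^\tau Q_{\tau-s}BQ_s\,ds,\qquad D_2=\iint_{s_1+s_2+s_3=\tau}Q_{s_1}BP^u_{s_2}BQ_{s_3}\,ds_1ds_3,$$
with all $s_i\ge0$. Since $B^*=-B$, we have $D_1^*=-D_1$. Set
$$\eta=\frac{\delta\,\tau^{1/2-d/4}}{1+\tau M^2}.$$
We claim that
$$\|D_1J\|+\|JD_2J\|\lesssim\delta\sqrt\tau,\qquad \|D_1J\|_{HS}+\|JD_2J\|_{HS}\lesssim\eta. \tag{13}$$

We will use the elementary bound
$$\frac{p^2}{1-e^{-2\tau p^2}}\le\tau^{-1}+p^2. \tag{14}$$
For $s\le\tau$, it shows that $Z_s=BQ_sJ$ satisfies
$$\|Z_s\|\lesssim\delta s^{-1/2},\qquad \|Z_s\|_{HS}\lesssim\delta s^{-1/2-d/4}.$$
In particular, $\|D_1J\|\lesssim\delta\sqrt\tau$.

Next, $JD_2J=-\iint Z_{s_1}^*P^u_{s_2}Z_{s_3}$ has operator norm $\lesssim\delta^2\tau$. Nash's (1958) estimate $\|P^u_t\|_{L^2\to L^\infty}\lesssim t^{-d/4}$ holds for $t\le\tau_1$, because an incompressible wind drops out of the energy identity. It implies $\|P^u_t\|_{HS}\lesssim t^{-d/4}$.

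At least one $s_i$ is $\ge\tau/3$. Measuring that factor in Hilbert-Schmidt norm gives $\|JD_2J\|_{HS}\lesssim\delta^2\tau^{1-d/4}$. Since $\beta\ge2$, we have $\delta\sqrt\tau(1+\tau M^2)\lesssim1$. This proves both claims about $D_2$.

It remains to bound $\|D_1J\|_{HS}$. For $l=k+m$, the $(l,k)$ entry of $D_1J$ has modulus
$$|\hat u(m)\cdot k|\ \omega(k,l)\,(1-e^{-2\tau|k|^2})^{-1/2}.$$
Let $p=\min(|k|,|l|)$ and $p'=\max(|k|,|l|)\ge|m|/2$. Incompressibility gives $\hat u(m)\cdot k=\hat u(m)\cdot l$, so $|\hat u(m)\cdot k|\le p|\hat u(m)|$. Also,
$$\omega(k,l)\le e^{-\tau p^2/2}\int_0^\tau e^{-sp'^2/2}ds\lesssim\frac{\tau e^{-\tau p^2/2}}{1+\tau|m|^2}.$$
By (14), the squared entry is
$$\lesssim|\hat u(m)|^2\,\frac{\tau(1+\tau p^2)e^{-\tau p^2}}{(1+\tau|m|^2)^2}.$$
For fixed $m$, the sum of $(1+\tau p^2)e^{-\tau p^2}$ over $k$ is $\lesssim\tau^{-d/2}$. Now (12) completes the proof of (13).

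**Part IV: Information.** Let $\Pi$ project onto the observed nonzero frequencies. The first frame has the same law for every wind. Under $u=0$, the observed frames form a Markov chain with innovation covariance $\Pi(I-Q^2)\Pi$.

Under $u$, the conditional law of an observed frame given the observed past is a mixture of its Gaussian conditional laws given the full past. By the chain rule and convexity, the Kullback-Leibler divergence of the data satisfies
$$\mathrm{KL}(u\,\|\,0)\le\frac n2\Big(\|DJ\Pi\|_{HS}^2+\operatorname{tr}\Gamma-\log\det(I+\Gamma)\Big),$$
where $\Gamma=\Pi J(Q^2-P^*P)J\Pi$. Because $D_1^*=-D_1$,
$$P^*P-Q^2=D_2+D_2^*-(I-Q)D-D^*(I-Q)+D^*D.$$

Both $J^{-1}$ and $J(I-Q)$ are contractions. Hence (13) shows that $DJ\Pi$ and $\Gamma$ have operator norms $\lesssim\delta\sqrt\tau$ and Hilbert-Schmidt norms $\lesssim\eta$. Their ranks are $\lesssim h^{-d}$.

For small $\varepsilon$ we have $\|\Gamma\|\le1/2$, so $\operatorname{tr}\Gamma-\log\det(I+\Gamma)\le\|\Gamma\|_{HS}^2$. Therefore
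$$\mathrm{KL}(u\,\|\,0)\lesssim n\min\{\eta^2,\ \delta^2\tau h^{-d}\}\lesssim\frac{\nu\delta^2}{(1+\tau M^2)^2}\le\varepsilon^2M^d.$$
In the middle step we use $\eta^2$ when $\tau\ge h^2$. When $\tau<h^2$ we use the other bound, noting that $M\le3/h$ gives $\tau M^2\le9$. The last step is (11).

We finish with Tsybakov (2009, Theorem 2.5). Suppose a reference parameter and $q'\ge2$ alternatives are pairwise at least $2s$ apart, and each divergence to the reference is at most $\frac1{10}\log q'$. Then, under one of these parameters, any estimator errs by at least $s$ with probability bounded below by an absolute constant.

For small $\varepsilon$, the winds of Part II meet these conditions with $s\asymp\delta$. Hence $\mathcal R\gtrsim\min(1,M_1^{-\beta})$. Together with Part I, this proves the lower bound. ∎
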